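# On matching the best possible regularization of stochastic dual dynamic programming with polynomial effort

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider convex multistage stochastic programs with bounded states, relatively complete recourse, and stagewise independent, finitely supported noise. Regularized variants of stochastic dual dynamic programming (SDDP) seek trial points at which few cuts give a good lower bound. We present a randomized algorithm that competes with every choice of trial points. If some choice reaches a lower bound with $K$ trial points per stage and subgradients of norm at most $L$, the algorithm reaches that bound up to $\epsilon$ with high probability. The number of one-stage subproblems it solves is independent of the state dimension. It is polynomial in $K$, $L$, $1/\epsilon$, the radius of the state sets, the horizon, and the number of realizations per stage. As a consequence, problems with Lipschitz cost-to-go functions made of few affine pieces can be solved to accuracy $\epsilon$ with polynomial effort. The returned bound is statistical and comes from a low-rank dual decision rule. We prove that, in an oracle model, no method returning cutting-plane models for all stages has such a guarantee.

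**Keywords** SDDP algorithm · Regularization · Dual decision rules · Output-sensitive complexity · Stochastic optimization

## 1 Introduction

Multistage stochastic programs are routinely solved by *nested decomposition* [7] and by *stochastic dual dynamic programming* (SDDP) [18]. Both methods approximate the cost-to-go functions from below by cuts. A *forward step* selects trial points, and a *backward step* computes cuts at these points.

The available complexity bounds are exponential in the state dimension $n$ or in the horizon $T$. Those of Lan [14] and of Zhang and Sun [21] are exponential in $n$. So is the bound of Leclère [15], which is polynomial in $T$ for randomly sampled forward steps. Dimension-free bounds have recently been obtained for deterministic problems [4] and for strongly convex stochastic problems [3], but they grow at least exponentially with $T$.

Several authors accelerate these methods by regularizing the forward step [1,19,20]. In particular, van Ackooij, de Oliveira and Song [20] take as trial points the normal (least-norm) solutions in level sets of the cutting-plane models. Their scheme leaves considerable freedom in the level parameters, stability centers and stability functions. They raise the questions of how to make these choices and of what complexity can be proved.

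A slow run can have two causes: the problem may require many cuts, or the method may put its cuts in the wrong places. Regularization addresses only the second. Its ideal outcome would therefore be a method whose effort is polynomial in the number of cuts that the *best* trial points would need on the instance at hand. We show that this outcome can be attained, though not by a cutting-plane method.

Suppose that the states have norm at most $D$, and that the noise is stagewise independent with at most $N$ realizations per stage. Call an effort *polynomial* if it is polynomial in $K$, $T$, $N$ and $LD/\epsilon$. Under the convexity and recourse assumptions of Sect. 2, we prove the following.

- With polynomially many one-stage solves, we compute a lower confidence bound that is at most $\epsilon$ below the bound of *every* cutting-plane model with $K$ cuts per stage and realization and with slopes bounded by $L$ (Theorem 1). The number of solves does not depend on $n$, and the remaining arithmetic is also polynomial in $n$.
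- If the cost-to-go functions are $L$-Lipschitz for every realization and are within $\delta$ of maxima of $K$ affine functions, we obtain an $(\epsilon+T^2\delta/2)$-optimal policy with polynomial effort per decision (Corollary 1). The affine functions need not be known.
- There are problems on which $T$ cuts per stage and realization give the exact optimal value, yet every oracle-based method that returns cutting-plane models for all stages needs $\exp(\Omega(\sqrt T))$ calls or cuts to reach more than half of it (Theorem 3).

To our knowledge, no earlier guarantee for this class of problems is simultaneously polynomial in the dimension, the horizon, the inverse accuracy and the number of cuts needed.

The proof views a cutting-plane model as a process of Lagrange multipliers. Regarded as a matrix indexed by the past and the future of the noise, this process has low rank. We maximize the Lagrangian dual by supergradient steps. Each supergradient is an exponentially long vector, which we compress so that its inner products with all low-rank processes are nearly preserved.

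Several ingredients come from earlier work. Dual decision rules with prescribed basis functions are studied in [5,9,12], and low-rank tensors are used for dual martingales in option pricing in [6]. Reading the pieces of a value function as the states of a controller is classical for partially observed Markov decision processes [11]. Our compression is a sampled form of the tensor-train decomposition [17]. It is close to the prefix search of Kushilevitz and Mansour [13] and to the improper learning of matrix product states in [2]. Subgradient descent with compressed subgradients was used by Gopalan, Kalai and Klivans [10] to learn decision trees.

Our results concern complexity. The polynomials have high degree, and we make no claim of numerical competitiveness. Arithmetic is counted over the real numbers, with symmetric eigendecomposition treated as a polynomial-time operation.

The paper is organized as follows. Section 2 describes the problem, its cutting-plane models and its dual. Section 3 develops the compression of adapted processes. The algorithm and its analysis are given in Sect. 4, the lower bound in Sect. 5, and some final remarks in Sect. 6.

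## 2 Preliminaries on multistage stochastic programs and decomposition schemes

Let $T\ge2$, let $\xi_1$ be deterministic, and write $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$ and $\mathbb E_t:=\mathbb E[\,\cdot\,|\xi_{[t]}]$. Consider the problem

$$
v^*:=\min\Big\{\mathbb E\sum_{t=1}^T f_t(x_{t-1},x_t,\xi_t)\;:\;x_t=x_t(\xi_{[t]})\in X_t\Big\},\tag{1}
$$

where $x_0=0$ and $X_0=\{0\}$. We abbreviate $f_1(0,x,\xi_1)$ to $f_1(x)$ and assume the following throughout.

- **(A1)** The $\xi_t$ are independent. Each takes values in a set $\Xi_t$ of at most $N$ elements, with known probabilities $p_t(\xi)>0$.
- **(A2)** Each $X_t\subset\mathbb R^n$ is nonempty, compact and convex, and $\|x\|\le D$ on $X_t$.
- **(A3)** Each $f_t(\cdot,\cdot,\xi):X_{t-1}\times X_t\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. For every $z\in X_{t-1}$ there is $x\in X_t$ with $f_t(z,x,\xi)<\infty$.

In a multistage linear program, $f_t(z,x,\xi_t)$ equals $c_t^\top x$ if $B_tz+A_tx=b_t$ and $x\geq0$, and $+\infty$ otherwise. Variables that are not passed to the next stage can be minimized out.

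With $\mathcal Q_{T+1}:=0$, the dynamic programming equations are

$$
Q_t(z,\xi):=\min_{x\in X_t}\ f_t(z,x,\xi)+\mathcal Q_{t+1}(x),\qquad \mathcal Q_t(z):=\mathbb E[Q_t(z,\xi_t)].\tag{2}
$$

**Backward step.** At a trial point, SDDP solves one subproblem for each $\xi\in\Xi_t$, with $\mathcal Q_{t+1}$ replaced by its current model. The dual solution gives an affine minorant of the value of that subproblem. The next definition keeps only this property.

**Definition 1** A *$(K,L)$-model* consists of nonempty sets $\mathcal C_t(\xi)$, for $t=2,\dots,T$ and $\xi\in\Xi_t$, each containing at most $K$ affine functions with gradients of norm at most $L$. With

$$
\check{\mathcal Q}_t(z):=\mathbb E\Big[\max_{\ell\in\mathcal C_t(\xi_t)}\ell(z)\Big],\qquad\check{\mathcal Q}_{T+1}:=0,
$$

every $\ell\in\mathcal C_t(\xi)$ is required to satisfy

$$
\ell(z)\le f_t(z,x,\xi)+\check{\mathcal Q}_{t+1}(x)\qquad\forall\,(z,x)\in X_{t-1}\times X_t.\tag{3}
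$$

The *bound* of the model is $\underline z:=\min_{x\in X_1}f_1(x)+\check{\mathcal Q}_2(x)$.

By backward induction, $\check{\mathcal Q}_t\le\mathcal Q_t$, and hence $\underline z\le v^*$.

**Forward step.** Definition 1 does not mention trial points. Run SDDP from empty models with any forward step, for instance one of those in [1,20], or one that knows the optimal solution. Suppose that it visits at most $K$ trial points per stage and computes subgradients of norm at most $L$.

The affine functions it has computed form a $(K,L)$-model, because (3) is preserved when $\check{\mathcal Q}_{t+1}$ increases. This covers the multicut variant. It also covers the usual single-cut variant, whose bound is at most $\underline z$ since a maximum of averages is at most the average of the maxima.

**Dual decision rules.** Let $\mathcal H$ be the space of processes $\Lambda=(\Lambda_2,\dots,\Lambda_T)$ with $\Lambda_t=\Lambda_t(\xi_{[t]})\in\mathbb R^n$. We call these processes *rules*. The inner product is $\langle\Lambda,Y\rangle:=\sum_t\mathbb E[\Lambda_t^\top Y_t]$, and we put $\Lambda_1=\Lambda_{T+1}=0$.

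A *relaxed plan* $\omega$ consists of pairs $(z_t,x_t)\in X_{t-1}\times X_t$ that depend on $\xi_{[t]}$. Relaxing the constraints $z_t=x_{t-1}$ gives

$$
\mathcal L(\omega,\Lambda):=\mathbb E\sum_{t=1}^T\big[f_t(z_t,x_t,\xi_t)+\Lambda_t^\top(x_{t-1}-z_t)\big],\qquad
\Phi(\Lambda):=\min_\omega\mathcal L(\omega,\Lambda).
$$

The function $\Phi$ is concave, and $\Phi\le v^*$. By conditioning,

$$
\Phi(\Lambda)=\mathbb E\sum_{t=1}^T h_t(\Lambda_t,\mathbb E_t\Lambda_{t+1},\xi_t),\tag{4}
$$

where

$$
h_t(\lambda,\mu,\xi):=\min_{(z,x)\in X_{t-1}\times X_t}\ f_t(z,x,\xi)-\lambda^\top z+\mu^\top x.\tag{5}
$$

A *one-stage solve* returns the value and the normal solution of (5), possibly with $z$ fixed. Any other deterministic selection would serve equally well. For linear data and polyhedral sets $X_t$, problem (5) is a linear program.

The solutions of the subproblems in (4) define a relaxed plan $\omega(\Lambda)$. Define the rule $G(\Lambda)$ by $G_t:=x_{t-1}-z_t$. Then

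$$
\mathcal L(\omega(\Lambda),Y)=\Phi(\Lambda)+\langle G(\Lambda),Y-\Lambda\rangle\qquad\forall\,Y\in\mathcal H.\tag{6}
$$

If $\Lambda$ can be evaluated, then $G(\Lambda)$ can be evaluated along any one scenario with $T$ solves. On every scenario, $\sum_t\|G_t\|^2\le 4TD^2$.

## 3 Low-rank rules and compression of adapted processes

This section does not involve the optimization problem. We show that a bounded rule, accessible only one scenario at a time, can be replaced by an explicit rule that has nearly the same inner product with every rule of low rank.

**Definition 2** A rule $Y$ has *rank at most $\rho$* if, for each $s=2,\dots,T-1$, there are real functions $a_1,\dots,a_\rho$ of $\xi_{[s]}$ and vector functions $b_{t,j}$ such that

$$
Y_t(\xi_{[t]})=\sum_{j=1}^\rho a_j(\xi_{[s]})\,b_{t,j}(\xi_{s+1},\dots,\xi_t)\qquad\forall\,t>s.
$$

We store rules by means of a *chain* $U=(U_1,\dots,U_{T-1})$. Here $U_1$ is the space of constants, and each $U_s$ is a linear space of real functions of $\xi_{[s]}$ satisfying

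$$
U_s\subset V_s:=\operatorname{span}\{u(\xi_{[s-1]})\,g(\xi_s)\;:\;u\in U_{s-1},\ g:\Xi_s\to\mathbb R\}.
$$

The *width* of the chain is $r:=\max_s\dim U_s$. Let $\mathcal H(U)$ be the space of rules $\Lambda$ such that all coordinates of $\Lambda_t$ belong to $V_t$, for $t=2,\dots,T$. Let $P_U$ be the orthogonal projection onto $\mathcal H(U)$.

Suppose that the vector $u_{s-1}$ lists an orthonormal basis of $U_{s-1}$. By independence,

$$
\psi_s:=u_{s-1}\otimes e_{\xi_s}/\sqrt{p_s(\xi_s)}
$$

lists an orthonormal basis of $V_s$, where $e_\xi$ is a coordinate vector. We specify $U_s$ by $u_s=C_s^\top\psi_s$, with $C_s$ a matrix with orthonormal columns. When $U_{s-1}$ is enlarged, $C_s$ is padded with zero rows.

A rule in $\mathcal H(U)$ is stored through its coefficients in the bases $\psi_t$. Its norm, and the values $\Lambda_t$ and $\mathbb E_t\Lambda_{t+1}$ along a scenario, are then computed exactly in time polynomial in $r,N,n,T$.

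Expectations are estimated by the median device of [16], whose proof is recalled in the appendix.

**Lemma 1** *Let $Z$ be a random element of a Euclidean space with $\mathbb E\|Z\|^2\le S^2$. Let $\tau>0$ and $\beta\in(0,1/2]$. From $O((1+S^2/\tau^2)\log(1/\beta))$ independent copies of $Z$, one can compute a point that lies within $\tau$ of $\mathbb EZ$ with probability at least $1-\beta$.*

**Proposition 1** *Let $G$ be a rule with $\sum_t\|G_t\|^2\le\Gamma^2$ on every scenario. Let $U$ be a chain of width at most $r$, and let $\sigma\in(0,\Gamma]$ and $\beta\in(0,1/2]$. Put $r':=r+3\Gamma^2/\sigma^2$. By evaluating $G$ on*

$$
O\big(T\,(r'N\Gamma^2/\sigma^2)^2\log(1/\beta)\big)
$$

*scenarios, one can construct a chain $U'$ of width at most $r'$, with $U_s\subset U_s'$ for all $s$, that has the following property. With probability at least $1-T\beta$, simultaneously for all $\rho$ and all rules $Y$ of rank at most $\rho$,*

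$$
|\langle G-P_{U'}G,\,Y\rangle|\le T\sigma\sqrt\rho\,\|Y\|.\tag{7}
$$

*Proof* We construct $U'_s$ for $s=2,\dots,T-1$ in turn. Once $U'_{s-1}$ is known, so is $V'_s$, and $U_s\subset V_s\subset V'_s$.

Split a scenario into its past $\zeta=\xi_{[s]}$ and its future $\chi=(\xi_{s+1},\dots,\xi_T)$, which are independent. Stack the later components of $G$ into $G_{>s}(\zeta,\chi):=(G_{s+1},\dots,G_T)$. For a real function $u$ of the past, define

$$
(Au)(\chi):=\mathbb E_\zeta[u(\zeta)\,G_{>s}(\zeta,\chi)].
$$

The operator $A$ acts between the corresponding $L^2$ spaces. Its Hilbert–Schmidt norm is $\|G_{>s}\|\le\Gamma$.

Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be an orthonormal basis of the orthogonal complement of $U_s$ in $V'_s$, so that $d\le r'N$. The matrix $M_{ij}:=\langle A\varphi_i,A\varphi_j\rangle$ is positive semidefinite and has trace at most $\Gamma^2$. If $\zeta'$ is an independent copy of $\zeta$, then

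$$
M=\mathbb E\big[\varphi(\zeta)\varphi(\zeta')^\top\;G_{>s}(\zeta,\chi)^\top G_{>s}(\zeta',\chi)\big].\tag{8}
$$

The random matrix in (8) requires two evaluations of $G$. Since $\mathbb E\|\varphi\|^2=d$, its mean squared Frobenius norm is at most $d^2\Gamma^4$. Lemma 1, followed by symmetrization, gives a symmetric matrix $\hat M$ with $\|\hat M-M\|_F\le\sigma^2/3$, with probability at least $1-\beta$.

Take an orthonormal eigenbasis of $\hat M$. Form $U'_s$ by adding to $U_s$ the functions $w^\top\varphi$, for those eigenvectors $w$ whose eigenvalue exceeds $2\sigma^2/3$. If the estimate is accurate, each such $w$ satisfies $w^\top Mw>\sigma^2/3$, so there are at most $3\Gamma^2/\sigma^2$ of them. If there are more, we keep only $\lfloor3\Gamma^2/\sigma^2\rfloor$, so that the bound on the width always holds.

Assume from now on that all estimates are accurate. On the span of the remaining eigenvectors, the quadratic form of $M$ is at most $\sigma^2$ times the squared norm. Thus, if $\Pi_s$ is the orthogonal projection onto the complement of $U'_s$ in $V'_s$,

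$$
\|A\Pi_su\|\le\sigma\|u\|\qquad\text{for every function }u\text{ of the past}.\tag{9}
$$

Let $Y$ have rank at most $\rho$. Write $Y_{>s}=\sum_j a_j(\zeta)b_j(\chi)$ with at most $\rho$ terms and with the $a_j$ orthonormal. Then $\sum_j\|b_j\|^2\le\|Y\|^2$. Letting $\Pi_s$ act on the variable $\zeta$, we obtain from (9)

$$
|\langle\Pi_sG_{>s},Y_{>s}\rangle|=\Big|\sum_j\langle A\Pi_sa_j,b_j\rangle\Big|\le\sigma\sum_j\|b_j\|\le\sigma\sqrt\rho\,\|Y\|.\tag{10}
$$

Finally, let $P_s$ be the projection onto $U'_s$, acting on the variables $\xi_{[s]}$ only. Then $P_1$ is the identity and $(P_{U'}G)_t=P_{t-1}G_t$. By the definition of $V'_s$, the projection onto $V'_s$ acts as $P_{s-1}$, and so $\Pi_s=P_{s-1}-P_s$. Hence

$$
G_t-(P_{U'}G)_t=\sum_{s=2}^{t-1}\Pi_sG_t,\qquad
\langle G-P_{U'}G,Y\rangle=\sum_{s=2}^{T-1}\langle\Pi_sG_{>s},Y_{>s}\rangle .
$$

Inequality (7) now follows from (10). □

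The errors in (7) add up over the stages rather than multiply. Moreover, $G$ itself is not required to be close to a rule of low rank.

## 4 A low-rank decomposition for multistage stochastic programs

### 4.1 A connection between cutting-plane models and low-rank rules

Given a model, call a *mixture at stage $t$* a family $\theta=(\theta^\xi)_{\xi\in\Xi_t}$, where $\theta^\xi$ is a probability vector on $\mathcal C_t(\xi)$. A mixture defines the affine function

$$
\ell_\theta:=\mathbb E\Big[\sum_{\ell\in\mathcal C_t(\xi_t)}\theta^{\xi_t}(\ell)\,\ell\Big],
$$

and $\check{\mathcal Q}_t=\max_\theta\ell_\theta$ pointwise.

**Proposition 2** *For every $(K,L)$-model and every mixture $\theta$ at stage 2, there is a rule $Y$ of rank at most $NK$, with $\|Y\|\le L\sqrt T$, such that*

$$
\mathcal L(\omega,Y)\ge f_1(x_1)+\ell_\theta(x_1)\qquad\text{for every relaxed plan }\omega.\tag{11}
$$

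*For a suitable $\theta$, this rule satisfies $\Phi(Y)\ge\underline z$.*

*Proof* Let $t<T$ and $\ell\in\mathcal C_t(\xi)$. By (3), the function

$$
f_t(z,x,\xi)-\ell(z)+\ell_\vartheta(x)
$$

has a nonnegative maximum over the mixtures $\vartheta$ at stage $t+1$, for every $(z,x)$ in the domain of $f_t(\cdot,\cdot,\xi)$. It is convex in $(z,x)$ and affine in $\vartheta$, and the set of mixtures is compact and convex. The minimax theorem therefore gives one mixture $\vartheta=\vartheta_{t,\xi,\ell}$ for which

$$
\ell(z)\le f_t(z,x,\xi)+\ell_\vartheta(x)\qquad\forall\,(z,x)\in X_{t-1}\times X_t.\tag{12}
$$

Define probability vectors $w_t=w_t(\xi_{[t]})$ on $\mathcal C_t(\xi_t)$ by

$$
w_2:=\theta^{\xi_2},\qquad w_{t+1}:=\sum_{\ell\in\mathcal C_t(\xi_t)}w_t(\ell)\,\vartheta_{t,\xi_t,\ell}^{\,\xi_{t+1}}.\tag{13}
$$

Let $m_t:=\sum_\ell w_t(\ell)\,\ell$, which is a random affine function, and let $m_{T+1}:=0$. Let $Y_t$ be the gradient of $m_t$. Then $\|Y_t\|\le L$.

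Recursion (13) is linear. Hence, for $t>s$, the vector $Y_t$ is a linear combination of the functions $\mathbf 1\{\xi_s=\xi\}\,w_s(\ell)$, where $\xi\in\Xi_s$ and $\ell\in\mathcal C_s(\xi)$. The coefficients depend only on $\xi_{s+1},\dots,\xi_t$. There are at most $NK$ such functions, so $Y$ has rank at most $NK$.

Average (12) with the weights $w_t$, using (3) directly when $t=T$. This gives

$$
m_t(z_t)\le f_t(z_t,x_t,\xi_t)+\mathbb E_t[m_{t+1}(x_t)].
$$

Since $m_t$ is affine with gradient $Y_t$,

$$
f_t(z_t,x_t,\xi_t)+Y_t^\top(x_{t-1}-z_t)\ge m_t(x_{t-1})-\mathbb E_t[m_{t+1}(x_t)].
$$

Take expectations and sum over $t=2,\dots,T$. The right-hand sides telescope to $\mathbb E[m_2(x_1)]=\ell_\theta(x_1)$, which proves (11).

For the last assertion, the minimax theorem gives a mixture $\theta$ with $\min_x f_1(x)+\ell_\theta(x)=\underline z$. □

### 4.2 The algorithm

The input consists of $K\geq1$, $L>0$, a tolerance $\epsilon>0$ and a failure probability $\alpha\in(0,1)$. No cutting-plane model is supplied. We take $D>0$ and set

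$$
R:=L\sqrt T,\qquad\Gamma:=2D\sqrt T,\qquad\kappa:=\max\{1,\,2TLD/\epsilon\},
$$

so that $R\Gamma/\kappa\le\epsilon$. The remaining parameters are

$$
J:=\lceil64\kappa^2\rceil,\quad
\eta:=\frac{R}{2\Gamma\sqrt J},\quad
\tau:=\frac{\Gamma}{8\kappa},\quad
\sigma:=\frac{\Gamma}{4T\kappa\sqrt{NK}},\quad
\beta:=\frac{\alpha}{2JT}.
$$

Every estimate below uses fresh samples and failure probability $\beta$.

---

**Algorithm 1** Low-rank dual decomposition.

**Step 0: initialization** Let $k=1$ and $\Lambda^1=0$. Let $U^0$ be the chain consisting of the constant functions.

**Step 1: enlargement** Put $G^k:=G(\Lambda^k)$, and let $x_1^k$ be the first-stage decision of $\omega(\Lambda^k)$. Apply Proposition 1 to $G^k$ and $U^{k-1}$ to obtain a chain $U^k$.

**Step 2: projection** Use Lemma 1 to estimate the coefficients $(\mathbb E[\psi_t(G_t^k)^\top])_{t=2}^T$ of $P_{U^k}G^k$ to accuracy $\tau$. Let $\hat G^k\in\mathcal H(U^k)$ be the rule with the estimated coefficients.

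**Step 3: loop** Let $\Lambda^{k+1}$ be the projection of $\Lambda^k+\eta\hat G^k$ onto the ball $\{\|\Lambda\|\le R\}$. If $k<J$, increase $k$ by one and return to Step 1.

**Step 4: output** Put $\bar\Lambda:=\frac1J\sum_{k=1}^J\Lambda^k$ and $\bar x_1:=\frac1J\sum_{k=1}^Jx_1^k$. Estimate $\Phi(\bar\Lambda)$ to accuracy $\epsilon/8$, and let $\hat v$ be the estimate minus $\epsilon/8$. Return $\bar x_1$, $\bar\Lambda$ and $\hat v$.

---

The projection in Step 3 is a rescaling, and the spaces $\mathcal H(U^k)$ increase with $k$. Therefore $\Lambda^k$ and $\Lambda^{k+1}$ both belong to $\mathcal H(U^k)$.

### 4.3 Convergence analysis

**Theorem 1** *Assume (A1)–(A3). With probability at least $1-\alpha$, the output of Algorithm 1 has all of the following properties.*

*(a) $\hat v\le\Phi(\bar\Lambda)\le v^*$.*

*(b) $\hat v\ge\Phi(Y)-\epsilon$ for every rule $Y$ of rank at most $NK$ with $\|Y\|\le L\sqrt T$.*

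*(c) For every $(K,L)$-model,*

$$
\hat v\ \ge\ f_1(\bar x_1)+\check{\mathcal Q}_2(\bar x_1)-\epsilon\ \ge\ \underline z-\epsilon.
$$

*The algorithm uses*

$$
O\big(N^6K^4T^{10}\kappa^{14}\log(2T\kappa/\alpha)\big)\tag{14}
$$

*one-stage solves. The number of further arithmetic operations is polynomial in $n,N,K,T,\kappa$ and $\log(1/\alpha)$.*

*Proof* We first count the work. Since $\Gamma^2/\sigma^2=16T^2NK\kappa^2$, every chain has width at most

$$
r:=1+3J\Gamma^2/\sigma^2=O(T^2NK\kappa^4).
$$

Step 1 is executed $J$ times, and each evaluation of $G^k$ takes $T$ solves. Proposition 1 then gives (14) for this step.

The random vector sampled in Step 2 has second moment at most $4D^2\sum_t\dim V_t\le rN\Gamma^2$. Hence $O(rN\kappa^2\log(1/\beta))$ scenarios suffice at each iteration.

In Step 4, we compute $\sum_t\mathbb E[h_t(0,0,\xi_t)]$ exactly with at most $NT$ solves. We then sample

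$$
Z:=\sum_{t=1}^T\big[h_t(\bar\Lambda_t,\mathbb E_t\bar\Lambda_{t+1},\xi_t)-h_t(0,0,\xi_t)\big].
$$

By (5), $|Z|\le D\sum_t(\|\bar\Lambda_t\|+\|\mathbb E_t\bar\Lambda_{t+1}\|)$. Therefore $(\mathbb EZ^2)^{1/2}\le2D\sqrt T\,\|\bar\Lambda\|\le R\Gamma$, and $O(\kappa^2\log(1/\beta))$ scenarios suffice. Steps 2 and 4 thus stay within (14). All other operations involve matrices of polynomial size.

These moment bounds hold whatever the outcome of the earlier estimates. Consequently, all estimates succeed with probability at least $1-(JT+J+1)\beta\ge1-\alpha$. We work on this event. Then

$$
\Phi(\bar\Lambda)-\epsilon/4\le\hat v\le\Phi(\bar\Lambda),\tag{15}
$$

which proves (a).

Let $Y$ be any rule of rank at most $NK$ with $\|Y\|\le R$, and write $P^k:=P_{U^k}$. Because $\Lambda^k\in\mathcal H(U^k)$, the residual $G^k-P^kG^k$ is orthogonal to $\Lambda^k$. Hence

$$
\langle G^k,Y-\Lambda^k\rangle=\langle\hat G^k,Y-\Lambda^k\rangle+\langle P^kG^k-\hat G^k,Y-\Lambda^k\rangle+\langle G^k-P^kG^k,Y\rangle.\tag{16}
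$$

The second term on the right is at most $2R\tau\le\epsilon/4$. By (7), the third is at most $T\sigma\sqrt{NK}\,R\le\epsilon/4$.

For the first term, note that $\|\hat G^k\|\le\Gamma+\tau\le2\Gamma$. The projection in Step 3 is nonexpansive, so

$$
\|\Lambda^{k+1}-Y\|^2\le\|\Lambda^k-Y\|^2-2\eta\langle\hat G^k,Y-\Lambda^k\rangle+4\eta^2\Gamma^2.
$$

Summing over $k$ yields

$$
\frac1J\sum_{k=1}^J\langle\hat G^k,Y-\Lambda^k\rangle\le\frac{R^2}{2\eta J}+2\eta\Gamma^2=\frac{2R\Gamma}{\sqrt J}\le\frac\epsilon4.
$$

We now average (16) over $k$ and use (6), the concavity of $\Phi$, and (15):

$$
\frac1J\sum_{k=1}^J\mathcal L(\omega(\Lambda^k),Y)\le\frac1J\sum_{k=1}^J\Phi(\Lambda^k)+\frac{3\epsilon}4\le\hat v+\epsilon.\tag{17}
$$

The left-hand side is at least $\Phi(Y)$, which proves (b).

Inequality (17) holds for all such $Y$ simultaneously, so $Y$ may depend on the output. Given a $(K,L)$-model, choose a mixture $\theta$ with $\ell_\theta(\bar x_1)=\check{\mathcal Q}_2(\bar x_1)$, and take the rule $Y$ of Proposition 2. By (11) and convexity, the left-hand side of (17) is at least

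$$
\frac1J\sum_{k=1}^J\big[f_1(x_1^k)+\ell_\theta(x_1^k)\big]\ge f_1(\bar x_1)+\check{\mathcal Q}_2(\bar x_1).
$$

This proves (c). □

### 4.4 Policies

A tight lower bound does not by itself identify a good decision. The stronger first inequality in Theorem 1(c) does so whenever small models are accurate at every state.

Let $\mathcal Q_t^{K,L}(x)$ be the supremum of $\check{\mathcal Q}_t(x)$ over all $(K,L)$-models of the stages $t,\dots,T$, and put

$$
\delta_t:=\sup_{x\in X_{t-1}}\big[\mathcal Q_t(x)-\mathcal Q_t^{K,L}(x)\big].
$$

Different states may use different models in this definition.

Consider the following *rolling policy*. At stage $t<T$, having observed $x_{t-1}$ and $\xi_t$, it applies Algorithm 1 to the remaining problem, whose first-stage cost is $f_t(x_{t-1},\cdot,\xi_t)$. It uses the failure probability $\alpha/(TN^T)$ and implements the returned decision. At stage $T$, it minimizes $f_T(x_{T-1},\cdot,\xi_T)$.

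**Theorem 2** *Assume (A1)–(A3). The rolling policy is feasible. Each of its decisions takes a number of one-stage solves polynomial in $N,K,T,\kappa$ and $\log(1/\alpha)$. With probability at least $1-\alpha$ over its internal sampling, its expected cost is at most*

$$
v^*+\sum_{t=2}^T(\epsilon+\delta_t),
$$

*and the bound computed at the first stage satisfies $v^*-\epsilon-\delta_2\le\hat v\le v^*$.*

*Proof* Each returned decision is an average of feasible decisions, and so it is feasible. The smaller failure probability adds only $O(T\log(2N))$ to the logarithm in (14).

Attach an independent random string to each node of the scenario tree. There are at most $TN^T$ nodes. Hence, with probability at least $1-\alpha$, the conclusions of Theorem 1 hold at all of them. Parts (a) and (c) then give, at each node of stage $t<T$,

$$
f_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t)\le Q_t(x_{t-1},\xi_t)+\epsilon+\delta_{t+1}.
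$$

At stage $T$ we have $f_T(x_{T-1},x_T,\xi_T)=Q_T(x_{T-1},\xi_T)$. Taking expectations and summing proves the bound on the cost. At the first stage, part (c) also gives

$$
\hat v\ge f_1(\bar x_1)+\mathcal Q_2(\bar x_1)-\delta_2-\epsilon\ge v^*-\delta_2-\epsilon.\qquad\square
$$

Say that a function $F$ is *within $\delta$ of $K$ pieces* if $g\le F\le g+\delta$ on its domain for some maximum $g$ of $K$ affine functions.

**Corollary 1** *Assume (A1)–(A3), and suppose that every $Q_t(\cdot,\xi)$, $t\ge2$, is $L$-Lipschitz on $X_{t-1}$. Suppose that, for each $t\ge2$, either $\mathcal Q_t$ or each of the functions $Q_t(\cdot,\xi)$ is within $\delta$ of $K$ pieces.*

*Then, with probability at least $1-\alpha$, the rolling policy with tolerance $\epsilon/T$ has expected cost at most $v^*+\epsilon+T^2\delta/2$, and $v^*-\epsilon-T\delta\le\hat v\le v^*$. Each decision takes a number of one-stage solves polynomial in $N,K,T,LD/\epsilon$ and $\log(1/\alpha)$.*

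*Proof* We first bound the slopes of the pieces. Extend $Q_t(\cdot,\xi)$ to the convex $L$-Lipschitz function

$$
z\mapsto\min_{z'\in X_{t-1}}Q_t(z',\xi)+L\|z-z'\|
$$

on $\mathbb R^n$. Let $\nu$ be a probability distribution on $\Xi_t$, and let $\ell$ be an affine minorant of $\mathbb E_\nu Q_t(\cdot,\xi)$ on $X_{t-1}$.

Let $z^*$ minimize $\mathbb E_\nu Q_t(\cdot,\xi)-\ell$ over $X_{t-1}$. By the optimality conditions, the extensions have subgradients $g_\xi$ at $z^*$ such that

$$
(\mathbb E_\nu g_\xi-\nabla\ell)^\top(z-z^*)\ge0\qquad\forall\,z\in X_{t-1}.
$$

The functions $\ell^\xi(z):=Q_t(z^*,\xi)+g_\xi^\top(z-z^*)$ are $L$-Lipschitz minorants of $Q_t(\cdot,\xi)$, and $\mathbb E_\nu\ell^\xi\ge\ell$ on $X_{t-1}$.

Apply this to each piece, with $\nu=p_t$ in the first case of the hypothesis and with $\nu$ a point mass in the second. In both cases we obtain functions $F_t^\xi\le Q_t(\cdot,\xi)$, each a maximum of at most $K$ affine functions with slopes bounded by $L$, such that $\mathbb E[F_t^{\xi_t}]\ge\mathcal Q_t-\delta$.

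Let $\mathcal C_t(\xi)$ consist of the pieces of $F_t^\xi-(T-t)\delta$. Then

$$
\check{\mathcal Q}_t\ge\mathcal Q_t-(T-t+1)\delta,
$$

and this also holds for $t=T+1$. By (2), every $\ell\in\mathcal C_t(\xi)$ satisfies

$$
\ell(z)\le f_t(z,x,\xi)+\mathcal Q_{t+1}(x)-(T-t)\delta\le f_t(z,x,\xi)+\check{\mathcal Q}_{t+1}(x).
$$

We have therefore constructed a $(K,L)$-model, and $\delta_t\le(T-t+1)\delta$. The result follows from Theorem 2. □

### 4.5 General comments on the proposed algorithm

The rule $\Lambda^k$ acts as a stability center for Step 3. It assigns a multiplier to every node of the scenario tree, yet it occupies polynomial space. Keeping one center per node, which [20] identifies as impractical for large trees, thus becomes possible in the dual.

The hydrothermal application of [20] requires cuts for $\mathcal Q_2$, to be passed to a more detailed model. To obtain one at a point $\hat x$, run Algorithm 1 with $f_1$ replaced by the indicator function of $\hat x$. On the event of Theorem 1, the function

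$$
x\mapsto\hat v+\mathbb E[\bar\Lambda_2]^\top(x-\hat x)
$$

is a minorant of $\mathcal Q_2$, by (4) and weak duality. Its value at $\hat x$ is at least $\mathcal Q_2^{K,L}(\hat x)-\epsilon$.

Theorem 1(b) covers more than cutting-plane models, because ranks add across subsystems. Suppose that the state sets are products over $q$ subsystems, and that $f_t$ is bounded below by a sum of subsystem costs. This occurs when a demand constraint linking separate river basins is relaxed with prices depending on $t$ and $\xi_t$.

If subsystem $i$ has a $(K,L)$-model with bound $\underline z_i$, concatenate the rules given by Proposition 2. The resulting rule $Y$ has rank at most $qNK$, norm at most $L\sqrt{qT}$, and $\Phi(Y)\ge\sum_i\underline z_i$. Algorithm 1 with parameters $qK$ and $L\sqrt q$ matches this bound up to $\epsilon$, without being told the decomposition or the prices.

## 5 A family of problems on which good cuts cannot be found

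We now show that the guarantee of Theorem 1 cannot be obtained by a better choice of trial points.

### 5.1 Test problem description

Fix an integer $q\ge1$. Put $T:=q+2$, $\gamma:=q^{-1/4}$ and $c:=1/(4\sqrt q)$. The state is $(y,s)\in\mathbb R^q\times\mathbb R$. For $t=1,\dots,q+1$, let

$$
X_t:=\{(y,s):\ 0\le s\le1,\ \ |y_i|\le q^{-1/2}\text{ for }i<t,\ \ y_i=0\text{ for }i\ge t\},
$$

and let $X_T:=\{0\}$.

The first stage chooses $s$ at cost $c(1-s)$. At each stage $t=2,\dots,q+1$, a uniform sign $\xi_t$ is observed. The state then moves at no cost from $(y,s)$ to $(y+s\xi_te_{t-1}/\sqrt q,\ s)$. The last stage is deterministic and has cost

$$
F_a(y):=\max\{\gamma\|y\|,\ a^\top y\},\qquad a\in\{-q^{-1/2},q^{-1/2}\}^q.
$$

Assumptions (A1)–(A3) hold with $N=2$ and $D=\sqrt2$.

A method knows all the data except $a$, which it accesses through an oracle. A call specifies a closed convex function $\phi$ that is finite somewhere on $X_{T-1}$. The oracle returns the normal minimizer $(y,s)$ of $F_a+\phi$ over $X_{T-1}$, the value $F_a(y)$, and a subgradient. The subgradient is $a$ if $a^\top y>\gamma\|y\|$. Otherwise it is the least-norm subgradient of $\gamma\|\cdot\|$ at $y$.

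The choice of $\phi$ is free. Hence these calls include the last-stage subproblems of the backward step, as well as those of Algorithm 1.

### 5.2 The lower bound

**Theorem 3** *For every $a$, the optimal value is $v^*=c$, and some $(T,\sqrt2)$-model has bound $c$. In particular, Algorithm 1 finds $\hat v\in[3c/4,c]$ with probability at least $1-\alpha$, using a number of calls polynomial in $q$ and $\log(1/\alpha)$.*

*Let $M:=\exp(\sqrt q/128)$. Consider any randomized method that makes at most $M$ oracle calls and returns at most $M$ cuts per stage and realization, with arbitrary slopes. If $a$ is uniformly distributed, the probability that these cuts satisfy (3) and have a bound greater than $c/2$ is at most $2\exp(-\sqrt q/3)$.*

*Proof* Choosing $s=0$ shows that $v^*\le c$. Now replace $F_a(y)$ by its minorant $(a^\top y)_+$. The cost-to-go functions of the modified problem are

$$
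\mathbb E\big[(a^\top y+sS_t/q)_+\,\big|\,\xi_t\big],\qquad S_t:=\sqrt q\sum_{i=t}^{q+1}a_{i-1}\xi_i.
$$

Each $S_t$ is a sum of at most $q$ independent signs. Since $s\ge0$, each of these functions is the maximum, over thresholds $j$, of the affine functions

$$
\mathbb E\big[(a^\top y+sS_t/q)\,\mathbf 1\{S_t\ge j\}\,\big|\,\xi_t\big].
$$

There are at most $q+2$ of them, and their gradients have norm at most $\sqrt2$. They satisfy (3), so they form a $(T,\sqrt2)$-model of the original problem.

Hölder's inequality and $\mathbb ES_2^4\le3q^2$ give $\mathbb E|S_2|\ge\sqrt{q/3}$. Thus $\mathbb E(S_2)_+/q\ge c$, and the bound of this model is

$$
\min_{0\le s\le1}\ c(1-s)+s\,\mathbb E(S_2)_+/q=c.
$$

The assertion about Algorithm 1 follows from Theorem 1 with $\epsilon=c/4$.

For the lower bound, fix the internal randomness of the method. Run it against $F_0(y):=\gamma\|y\|$, stopping it if it exceeds its budget. Record the points returned by the oracle. For each returned last-stage cut that exceeds $F_0$ somewhere on $X_{T-1}$, also record one point where it does so.

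At most $2M$ points are recorded, and they do not depend on $a$. For a fixed $y$, Hoeffding's inequality gives

$$
\mathbb P(a^\top y>\gamma\|y\|)\le\exp(-\gamma^2q/2)=\exp(-\sqrt q/2).
$$

Hence, outside an event of probability at most $2M\exp(-\sqrt q/2)\le2\exp(-\sqrt q/3)$, we have $F_a=F_0$ at every recorded point. Suppose that this is the case.

Since $F_a\ge F_0$, a normal minimizer of $F_0+\phi$ at which $F_a=F_0$ is also the normal minimizer of $F_a+\phi$. The returned value and subgradient agree as well. The run against $F_a$ therefore coincides with the run against $F_0$.

If the output satisfies (3), its last-stage cuts are minorants of $F_a$. None of them can then exceed $F_0$ at a recorded point. By the choice of those points, every last-stage cut $\ell_j$ is a minorant of $F_0$ on $X_{T-1}$.

Write $F_0(y)=\max_{\|\lambda\|\le\gamma}\lambda^\top y$. The minimax theorem gives vectors $\lambda_j$ with $\|\lambda_j\|\le\gamma$ and $\ell_j(y,s)\le\lambda_j^\top y$ on $X_{T-1}$. Apply (3) along the trajectory that starts with $s=1$, and use the standard bound on the expected maximum of sub-Gaussian variables:

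$$
\underline z\le\mathbb E\max_j\frac{\lambda_j^\top(\xi_2,\dots,\xi_{q+1})}{\sqrt q}\le\gamma\sqrt{\frac{2\ln M}{q}}=\frac1{8\sqrt q}=\frac c2.\tag{18}
$$

This completes the proof. □

Hiding a long vector behind a Euclidean ball is a familiar device from oracle lower bounds for the radius of a convex body; see [8].

*Remark 1* Algorithm 1 can also succeed when no small model exists. Take $F_0$ as the last-stage cost. By (18), every model with at most $M$ cuts per stage and realization has a bound of at most $c/2$.

Let $\hat y_t$ be the $y$-component of the state reached at stage $t$ when $s=1$, and put $\hat y_T:=\hat y_{T-1}$. The affine functions

$$
m_t(y,s):=\gamma\,\hat y_t^\top y+\gamma s\,(T-t)/q
$$

satisfy $m_t(z)\le f_t(z,x,\xi_t)+\mathbb E_t[m_{t+1}(x)]$, with $m_{T+1}:=0$. Their gradients form a rule $Y$ of rank at most $q+1$ and norm at most $\sqrt{2T}$. The telescoping argument of Proposition 2 gives

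$$
\Phi(Y)\ge\min_{0\le s\le1}\ c(1-s)+\gamma s=c=v^*.
$$

Thus Theorem 1(b) applies with polynomial effort.

## 6 Conclusions

For convex multistage programs satisfying (A1)–(A3), we have shown that the lower bound of the best regularized SDDP run with bounded subgradients can be matched, up to $\epsilon$ and with high probability. The effort is polynomial in the number of trial points of that run, and the number of one-stage solves does not depend on the state dimension. When the cost-to-go functions are Lipschitz and have few pieces, the same algorithm gives a near-optimal policy. In the oracle model of Sect. 5, no regularization of the forward step achieves this while returning cutting-plane models.

Several questions remain open. We have not tried to optimize the exponents in (14), and a practical version would need much cheaper sampling, possibly combined with a level method in Step 3. The analysis uses finite supports and expectations, and it does not cover continuous noise or nested risk measures. It would also be useful to know the ranks of near-optimal dual rules in real hydrothermal systems.

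## Appendix A: Proof of Lemma 1

Form $B:=\lceil8\ln(1/\beta)\rceil$ independent sample means, each from $\lceil1+36S^2/\tau^2\rceil$ copies of $Z$. By Chebyshev's inequality, each mean lies within $\tau/3$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-B/8}\ge1-\beta$.

Return any of the means that lies within $2\tau/3$ of more than half of the means, or an arbitrary one if none does. On the event above, such a mean exists. It lies within $2\tau/3$ of at least one accurate mean, and hence within $\tau$ of $\mathbb EZ$. □
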